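# Minimum Variance Portfolios from Asynchronous Noisy Prices: Risk Bounds Governed by Average Liquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum variance portfolio (MVP) of $p$ assets, where asset $i$ is observed at $n_i$ deterministic, roughly evenly spread times with noise level $\tau_i$. Drifts and spot variances are bounded and may depend on prices. The eigenvalues of the integrated covariance matrix are bounded away from zero and infinity. Put $h_i=1/n_i+\tau_i/\sqrt{n_i}$. If the precision matrix has at most $s$ nonzero entries per row, our portfolio has relative excess risk of order at most $p^{-1}\sum_i\min\{s,s^2h_i\log p\}$, without knowledge of $s$. This rate is minimax optimal when $3\le s\le p^{(1-\gamma)/3}$ for a fixed $\gamma>0$ and at most $p/s$ assets have $s^2h_i\log p>1$. For rows in an $\ell_q$ ball we obtain $s^2(\bar h\log p)^{1-q}$, where $\bar h$ is the average of $\min\{h_i,1\}$. In both synchronous settings of Cai, Hu, Li and Zheng, this squares their rate and removes its dependence on the matrix $\ell_1$ norm. It is optimal there when $p$ is large enough relative to the sparsity.

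**Key Words:** Minimum variance portfolio; High frequency; Asynchronous trading; Microstructure noise; Minimax rate.

**JEL Codes:** C13, C55, C58, G11

## 1 Introduction

### 1.1 Background

Among the efficient portfolios of Markowitz (1952), the MVP is the one that needs no forecast of expected returns. For a covariance matrix $\Sigma$ with inverse $\Omega$, the risk $R(w)=w^\top\Sigma w$ is minimized subject to $w^\top\mathbf 1=1$ by

$$w_{\rm opt}=\frac{\Omega\mathbf 1}{\mathbf 1^\top\Omega\mathbf 1},\qquad R_{\min}=\frac1{\mathbf 1^\top\Omega\mathbf 1}.$$

In a large market $R_{\min}$ can be very small. A portfolio should then be judged by its relative excess risk

$$L(w)=\frac{R(w)}{R_{\min}}-1 .$$

Cai, Hu, Li and Zheng (2020), henceforth CHLZ, studied this criterion for high-frequency data. They assume that $\Omega$ has bounded eigenvalues, rows satisfying $\sum_j|\Omega_{ij}|^q\le s$, and matrix $\ell_1$ norm at most $M$. Their portfolio is built from the CLIME estimator of Cai, Liu and Luo (2011). With $n$ synchronous observations, their Theorems 1 and 2 give

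$$L(\widehat w)=O_P\Big(M^{2-2q}s\,(\log p/N)^{(1-q)/2}\Big), \tag{1.1}$$

where $N=n$ without noise and $N=\sqrt n$ with noise. Ding, Li and Zheng (2021) treat factor models, and Kim and Oh (2023) model the dynamics of CLIME-based weights.

Part of the slack in (1.1) can be seen from known results. The loss is exactly quadratic in the weights:

$$L(w)=(\mathbf 1^\top\Omega\mathbf 1)\,(w-w_{\rm opt})^\top\Sigma\,(w-w_{\rm opt}). \tag{1.2}$$

This identity is classical; see Fonseca (2026) for a recent account. It allows the rate (1.1) to be squared. For i.i.d. Gaussian samples, the spectral norm bounds of Sun and Zhang (2013) and Ren et al. (2015) also remove $M$.

Those bounds treat $\Omega$ as fixed. With high-frequency data, $\Omega$ is random and depends on the shocks that drive the observations, a difficulty stressed by Koike (2019). Brownlees, Nualart and Sun (2018) and Koike (2019) analyze the graphical lasso for such data. The former need an irrepresentability condition. The latter obtains an operator norm rate proportional to the total number of edges.

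A further difficulty is that assets trade at very different speeds. CHLZ suggest synchronizing the data, which ties the rate to the slowest asset. Pairwise synchronization (Fan, Li and Yu, 2012) and grouping by liquidity (Hautsch, Kyj and Oomen, 2012) retain more data. However, a bound on the largest entrywise error still depends on the slowest asset. For independent data, Zheng and Allen (2022) allow uneven sample sizes in inference on individual edges. We know of no risk bound for the MVP that reflects the liquidity of each asset.

This leaves two questions: (1) *How does the liquidity of each asset affect the attainable risk?* and (2) *When is the resulting rate the best possible?*

### 1.2 Main contributions of this paper

First, under bounded eigenvalues, drifts and spot variances, and roughly even sampling of each asset, we prove risk bounds that depend on average liquidity (Theorems 1 and 2). Some assets may not be observed at all. Volatility may depend on prices, and noise may be correlated across assets. The portfolio is computed by convex optimization and does not use $s$, $q$ or $M$. Under the assumptions of CHLZ, it improves (1.1) to $s^2(\log p/N)^{1-q}$.

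Second, we prove lower bounds that hold for every deterministic set of observation times (Theorem 3). For exactly sparse rows, they match the upper bound asset by asset, provided $3\le s\le p^{(1-\gamma)/3}$ and at most $p/s$ assets are very illiquid. They also match in both settings of CHLZ, for all $q\in[0,1)$ and $s\ge3$, when $s^2(N/\log p)^q\le p^{1-\gamma}$ or $N\le p^{1-\gamma}$.

Third, under the assumptions of the upper bounds, we estimate $R_{\min}$ at a rate that also depends on average liquidity and not on $M$ (Theorem 4).

### 1.3 Organization of the paper

Section 2 introduces the model and the portfolio and states the upper and lower bounds. Section 3 treats the minimum risk, and Section 4 concludes. Proofs are in the Appendix.

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_{L_1}$ for the largest absolute column sum. For a matrix or vector, $|\cdot|$ is taken entrywise. Throughout, $p\ge3$.

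## 2 Estimating the MVP

### 2.1 High-frequency data

On a filtered probability space with filtration $(\mathcal F_t)$, the log-prices satisfy

$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],$$

where $W$ is a Brownian motion and $\mu,\Theta$ are progressively measurable. Put

$$(\sigma_t^{ij})=\Theta_t\Theta_t^\top,\qquad \Sigma=\int_0^1\Theta_t\Theta_t^\top dt,\qquad \Omega=\Sigma^{-1}.$$

As in CHLZ, risk is measured ex post with the random matrix $\Sigma$.

Asset $i$ is observed at deterministic times $0<t^i_1<\dots<t^i_{n_i}\le1$, giving

$$Y^i_\ell=X^i_{t^i_\ell}+\varepsilon^i_\ell .$$

We allow $n_i=0$.

**Assumption:**

**A** The eigenvalues of $\Sigma$ lie in $[\delta,1/\delta]$ almost surely, where $0<\delta\le1/2$.

**B** $|\mu^i_t|\le C_\mu$ for all $i$ and $t$.

**C** $\sigma^{ii}_t\le C_\sigma$ for all $i$ and $t$.

**D** There is $C_\Delta\ge1$ such that, whenever $n_i\ge1$, every interval $(t,t+C_\Delta/n_i]\subset(0,1]$ contains an observation time of asset $i$.

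**E** For $t=t^i_\ell$, the noise $\varepsilon^i_\ell$ is $\mathcal F_t$-measurable, and $E[\exp(\theta\varepsilon^i_\ell)\mid\mathcal F_{t-}]\le\exp(\theta^2\tau_i^2/2)$ for all real $\theta$.

Both settings of CHLZ are included. Their Theorem 1 has $\tau_i=0$. In their Theorem 2 the noise is sub-Gaussian, serially independent and independent of $X$. It can be realized on a product space and added to the filtration without changing the joint law of the data and $\Sigma$.

We measure the illiquidity of asset $i$, and of the market, by

$$h_i=\frac1{n_i}+\frac{\tau_i}{\sqrt{n_i}},\qquad \bar h=\frac1p\sum_{i=1}^p\min\{h_i,1\},$$

with $h_i=\infty$ if $n_i=0$. For $0\le q<1$ and $s\ge1$, with the convention $0^0=0$, let

$$\mathcal U(q,s)=\Big\{\Omega\succ0:\ \max_i\sum_j|\Omega_{ij}|^q\le s\Big\}.$$

The class used by CHLZ is the subset on which $\|\Omega\|_{L_1}\le M$.

### 2.2 The portfolio

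The construction uses $\delta$, $C_\Delta$, the noise bounds $\tau_i$ and a tuning constant $\eta$.

**Step 1: pairwise covariances.** For a pair $(i,j)$, put $b=2C_\Delta(h_i\vee h_j)$ and $m=\lfloor1/b\rfloor$. If $m<4$, set $\widetilde\Sigma_{ij}=0$. Otherwise let $\overline Y^i_a$ be the average of the observations of asset $i$ in the block $((a-1)b,ab]$, and set

$$\widetilde\Sigma_{ij}=\sum_{a=2}^{m-2}\big(\overline Y^i_{a+1}-\overline Y^i_a\big)\big(\overline Y^j_{a+2}-\overline Y^j_{a-1}\big).$$

Let $\widehat\Sigma=(\widetilde\Sigma+\widetilde\Sigma^\top)/2$.

This applies the correction of Zhou (1996) to block averages. It is related to pre-averaging (Jacod et al., 2009) and to the estimator of Hayashi and Yoshida (2005). Christensen, Kinnebrock and Podolskij (2010) combine those two methods and suggest pair-specific windows.

**Step 2: penalized likelihood.** For $k=1,\dots,p$, define

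$$\lambda_i=\eta\sqrt{h_i\log p},\qquad G_k=\{i:k\lambda_i^2\le1\},\qquad \rho_k=\sum_{i=1}^p\min\{1,k\lambda_i^2\}.$$

Let $\widehat\Omega_k$ minimize

$$-\log\det Z+\sum_{i,j\in G_k}\Big(\widehat\Sigma_{ij}Z_{ij}+(\lambda_i\vee\lambda_j)|Z_{ij}|\Big) \tag{2.1}$$

over symmetric $Z$ with $\delta I\preceq Z\preceq\delta^{-1}I$.

This is a graphical lasso with the eigenvalue constraints of d'Aspremont, Banerjee and El Ghaoui (2008). Vinci, Dasarathy and Allen (2019) also restrict the likelihood to a subset of pairs.

**Step 3: trimmed row sums.** Let the $i$th coordinate of $u_k\in\mathbb R^p$ be the sum of the $k$ entries of largest absolute value in row $i$ of $\widehat\Omega_k$. Put $r_k=28\delta^{-3}\sqrt{k\rho_k}$. Following Lepski (1990), choose

$$\widehat k=\min\{k:\ \|u_k-u_l\|_2\le2r_l\text{ for all }l>k\}.$$

Let $\widehat u$ be the Euclidean projection of $u_{\widehat k}$ onto the convex set

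$$\mathcal K=\{u:\ \mathbf 1^\top u\ge\delta p,\ \|u\|_2\le\sqrt p/\delta\}.$$

The portfolio is $\widehat w=\widehat u/(\mathbf 1^\top\widehat u)$.

### 2.3 Upper bounds

Let $a_{ik}$ be the $\ell_1$ norm of row $i$ of $\Omega$ after its $k$ largest entries in absolute value are deleted. Put

$$T_k=\sum_{i=1}^pa_{ik}^2,\qquad \Phi=\min\Big\{1,\ \min_{1\le k\le p}\frac{k\rho_k+T_k}{p}\Big\}.$$

The first result needs no sparsity assumption.

**Theorem 1.** *Suppose that Assumptions A–E hold. There are constants $C_0=C_0(C_\mu,C_\sigma,C_\Delta)\ge1$ and $C=C(\delta)$ such that, for $\eta\ge C_0$,*

$$P\big(L(\widehat w)\le C\Phi\big)\ge1-8p^{2-\eta^2/C_0^2}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\Omega\in\mathcal U(q,s)$ almost surely. With probability at least $1-8p^{2-\eta^2/C_0^2}$, the following hold with $C=C(\delta,\eta)$.*

*(i) For $0\le q<1$,*

$$L(\widehat w)\le C\min\big\{1,\ s^2(\bar h\log p)^{1-q}\big\}.$$

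*(ii) For $q=0$,*

$$L(\widehat w)\le C\Psi,\qquad\text{where}\quad\Psi=\frac1p\sum_{i=1}^p\min\{s,\ s^2h_i\log p\}.$$

**Remark 1.** In the two settings of CHLZ we have $\bar h=O(1/N)$, so part (i) gives

$$L(\widehat w)=O_P\big(s^2(\log p/N)^{1-q}\big). \tag{2.2}$$

This is the square of (1.1) with the factor in $M$ deleted. Ratio consistency therefore holds whatever the size of $M$, as long as (2.2) tends to zero.

**Remark 2.** By part (ii), each asset adds at most $s/p$ to $\Psi$. For example, let $s$ and the $\tau_i$ be bounded. If $p/\sqrt n$ assets are never observed and the others are observed $n$ times, the bound remains of order $\log p/\sqrt n$. The benchmark $R_{\min}$ still refers to all $p$ assets.

### 2.4 Lower bounds

Let $P_\Sigma$ be the law of the data when $X_t=\Sigma^{1/2}W_t$ and the noise variables are independent $N(0,\tau_i^2)$, independent of $W$. Here $\Sigma$ is nonrandom with eigenvalues in $[1/2,2]$. This model satisfies Assumptions A–C and E with $\delta=1/2$ and $C_\sigma=2$. A portfolio rule is any function $\widetilde w$ of the data with $\mathbf 1^\top\widetilde w=1$.

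**Theorem 3.** *Fix $\gamma\in(0,1)$. There are $c>0$ and $p_0$, depending only on $\gamma$, such that the following hold for all $p\ge p_0$ and $s\ge3$, all observation times and noise levels, and every portfolio rule $\widetilde w$.*

*(i) Let $0\le q<1$, and suppose that at least $p/2$ assets have $h_i\ge h>0$. There is $\Sigma$ with $\Omega\in\mathcal U(q,s)$ and $\|\Omega\|_{L_1}\le2$ such that*

$$P_\Sigma\Big(L(\widetilde w)\ge c\min\big\{1,\ s^2(h\log p)^{1-q},\ p^{1-\gamma}h\log p\big\}\Big)\ge\frac17 .$$

*(ii) Suppose that $s^3\le p^{1-\gamma}$ and that at most $p/s$ assets have $s^2h_i\log p>1$. There is $\Sigma$ with $\Omega\in\mathcal U(0,s)$ such that*

$$P_\Sigma\big(L(\widetilde w)\ge c\Psi\big)\ge\frac17 .$$

**Remark 3.** Under Assumption D and the conditions of part (ii), $\Psi$ is the minimax rate in probability, including the logarithm. The $h_i$ may differ by arbitrarily many orders of magnitude. The condition on the number of illiquid assets holds automatically if $\Psi\le1/s$.

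**Remark 4.** Consider either setting of CHLZ, with $s\ge3$, $M\ge2$, and a fixed positive noise level in the noisy case. Part (i) shows that the minimax rate is $\min\{1,s^2(\log p/N)^{1-q}\}$ whenever $s^2(N/\log p)^q\le p^{1-\gamma}$ or $N\le p^{1-\gamma}$.

**Remark 5.** Synchronization can lose a power of $n$. Let $q=0$, fix $s\ge3$, take $p=n$, and suppose there is no noise. Let $\sqrt n$ assets trade $\sqrt n$ times and the others $n$ times, under Assumption D. Theorem 2 gives the rate $\log n/n$. Refresh-time sampling of all assets keeps at most $\sqrt n$ prices per asset. By Theorem 3(i), no rule based only on those prices has a worst-case rate better than $\log n/\sqrt n$.

The proof of Theorem 3 tests one row at a time while averaging over its support. This strategy is due to Cai and Zhou (2012). It was applied to precision matrices by Cai, Liu and Zhou (2016), and to sparse volatility matrices with noise by Tao, Wang and Zhou (2013). Averaging over supports to hide a sum also appears in Collier, Comminges and Tsybakov (2017). What we add is a likelihood bound for arbitrary asynchronous times, and a pair of priors that together recover the contribution of every liquidity level.

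## 3 Estimating the Minimum Risk

The vector $\widehat u$ also gives an estimator of the minimum risk, $\widehat R=1/(\mathbf 1^\top\widehat u)$.

**Theorem 4.** *Under the assumptions of Theorem 1, with probability at least $1-8p^{2-\eta^2/C_0^2}$,*

$$\big|\widehat R/R_{\min}-1\big|\le C(\delta)\sqrt\Phi .$$

*In particular, if $\Omega\in\mathcal U(q,s)$, the error is at most $C(\delta,\eta)\,s(\bar h\log p)^{(1-q)/2}$.*

This extends Theorem 3 of CHLZ to asynchronous data and removes the factor $M^{2-2q}$. We do not claim that this rate is optimal.

## 4 Conclusion and Discussions

With bounded eigenvalues and a sparse precision matrix, the relative excess risk can be controlled by the average illiquidity of the assets. Under the conditions of Remarks 3 and 4, the rates obtained here cannot be improved.

We have not determined the minimax rate in three cases:

- the rows are too dense relative to $p$ for Remarks 3 and 4 to apply;
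- more than $p/s$ assets are very illiquid while most others are liquid;
- $q>0$ and $\bar h$ is much larger than the median of the $h_i$.

As in CHLZ, Assumption A excludes pervasive factors, and prices have no jumps. The constants in our procedure were chosen for the proofs, and we report no numerical study.

## A Appendix: Proofs

We first bound the error of each entry of $\widetilde\Sigma$.

**Lemma 1.** *Under Assumptions B–E, there is $C_0=C_0(C_\mu,C_\sigma,C_\Delta)\ge1$ such that, for $h=h_i\vee h_j$ and $1\le x\le1/h$,*

$$P\big(|\widetilde\Sigma_{ij}-\Sigma_{ij}|>C_0\sqrt{hx}\big)\le8e^{-x}.$$

*Proof.* Constants in this proof depend only on $C_\mu,C_\sigma,C_\Delta$. If $m<4$, then $b>1/4$ and the claim follows from $|\Sigma_{ij}|\le C_\sigma$. Let $m\ge4$.

By Assumption D, each block contains at least $\lfloor2n_ih\rfloor\ge n_ih\ge1$ observations of asset $i$. Apply Assumption E in time order. Given the past at the start of the block, the noise average $\bar\varepsilon^i_a$ is sub-Gaussian with variance proxy at most $\tau_i^2/(n_ih)\le h$. The same holds for asset $j$.

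Let $F^i_a(t)$ be the fraction of the observation times of asset $i$ in block $a$ that are at least $t$. Then $\overline Y^i_a=X^i_0+\int F^i_a\,dX^i+\bar\varepsilon^i_a$. Put

$$\phi_a=F^i_{a+1}-F^i_a,\qquad \psi_a=F^j_{a+2}-F^j_{a-1}.$$

Both functions take values in $[0,1]$. The function $\phi_a$ vanishes outside blocks $a$ and $a+1$. The function $\psi_a$ equals one on those two blocks and vanishes outside blocks $a-1,\dots,a+2$. Hence $\phi_a\psi_a=\phi_a$.

The sum $\sum_{a=2}^{m-2}\phi_a=F^i_{m-1}-F^i_2$ takes values in $[0,1]$ and equals one on $(2b,(m-2)b]$. Therefore

$$\Big|\Sigma_{ij}-\sum_{a=2}^{m-2}\int\phi_a\sigma^{ij}_t\,dt\Big|\le5C_\sigma b. \tag{A.1}$$

Let $X^c=\int\Theta\,dW$. Up to drift terms bounded by $4C_\mu b$, the two factors in the $a$th summand of $\widetilde\Sigma_{ij}$ are

$$U_a=\int\phi_a\,dX^{c,i}+\bar\varepsilon^i_{a+1}-\bar\varepsilon^i_a,\qquad V_a=\int\psi_a\,dX^{c,j}+\bar\varepsilon^j_{a+2}-\bar\varepsilon^j_{a-1}.$$

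Given $\mathcal G_a=\mathcal F_{(a-2)b}$, both are sub-Gaussian with variance proxy at most $Cb$.

The noise variables in $U_a$ and $V_a$ come from different blocks, so their products have conditional mean zero. A noise variable at time $t$ is also conditionally orthogonal to either stochastic integral. Indeed, the integral up to $t$ is $\mathcal F_{t-}$-measurable, and the remainder has mean zero given $\mathcal F_t$. Itô's isometry now gives

$$E[U_aV_a\mid\mathcal G_a]=E\Big[\int\phi_a\sigma^{ij}_t\,dt\,\Big|\,\mathcal G_a\Big].$$

Let $\xi_a$ be the $a$th summand minus $\int\phi_a\sigma_t^{ij}dt$. It is $\mathcal G_{a+4}$-measurable. Including the drift terms, we have

$$|E[\xi_a\mid\mathcal G_a]|\le Cb^{3/2},\qquad E[|\xi_a|^r\mid\mathcal G_a]\le(Crb)^r\quad(r\ge1).$$

The centered variables $\xi_a'=\xi_a-E[\xi_a\mid\mathcal G_a]$ thus satisfy $E[e^{\theta\xi'_a}\mid\mathcal G_a]\le e^{C\theta^2b^2}$ for $|\theta|\le c/b$.

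Within each residue class of $a$ modulo 4, the $\xi'_a$ are martingale differences, and there are at most $1/b$ of them. By Chernoff's bound, their sum exceeds $C(\sqrt{bx}+bx)$ in absolute value with probability at most $2e^{-x}$. The conditional means add at most $C\sqrt b$. Combine the four classes with (A.1), and use $x\ge1$ and $bx\le2C_\Delta$. ∎

### A.1 Proof of Theorem 1

Let $\mathcal E$ be the event that $|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\lambda_i\vee\lambda_j$ for all pairs with $\lambda_i\vee\lambda_j\le1$. Lemma 1 with $x=(\eta/C_0)^2\log p$ and a union bound give

$$P(\mathcal E^c)\le8p^{2-\eta^2/C_0^2}.$$

The rest of the argument is deterministic on $\mathcal E$, so dependence between $\Omega$ and the data causes no difficulty. The first half of the next lemma adapts the Frobenius norm argument of Rothman et al. (2008).

**Lemma 2.** *On $\mathcal E$, if $T_k\le k\rho_k$, then $\|u_k-\Omega\mathbf 1\|_2\le r_k$.*

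*Proof.* Let $D=\widehat\Omega_k-\Omega$, with rows $D_i$. On the feasible set, $-\log\det$ is $\delta^2$-strongly convex in Frobenius norm, and its gradient at $\Omega$ is $-\Sigma$. Since $\Omega$ is feasible in (2.1),

$$\frac{\delta^2}2\|D\|_F^2\le\sum_{(i,j)\notin G_k^2}\Sigma_{ij}D_{ij}+\sum_{i,j\in G_k}\Big[(\Sigma_{ij}-\widehat\Sigma_{ij})D_{ij}+(\lambda_i\vee\lambda_j)\big(|\Omega_{ij}|-|\Omega_{ij}+D_{ij}|\big)\Big].$$

Rows of $\Sigma$ have norm at most $1/\delta$, so the first sum is at most $(2/\delta)\sum_{i\notin G_k}\|D_i\|_2$.

For real $y,z$ we have $|z|+|y|-|y+z|\le2\min\{|y|,|z|\}$. On $\mathcal E$, by symmetry, the second sum is therefore at most

$$4\sum_{i\in G_k}\lambda_i\sum_j\min\{|D_{ij}|,|\Omega_{ij}|\}\le4\sum_{i\in G_k}\lambda_i\big(\sqrt k\,\|D_i\|_2+a_{ik}\big).$$

The Cauchy–Schwarz inequality and $T_k\le k\rho_k$ give

$$\frac{\delta^2}2\|D\|_F^2\le\frac4\delta\sqrt{\rho_k}\,\|D\|_F+4\rho_k .$$

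Hence $\|D\|_F\le9\delta^{-3}\sqrt{\rho_k}$.

Now fix $i$. Let $S$ and $\widehat S$ index the $k$ largest entries in absolute value of row $i$ of $\Omega$ and $\widehat\Omega_k$, respectively. The sets $S\setminus\widehat S$ and $\widehat S\setminus S$ have equal size, and $|(\widehat\Omega_k)_{ij}|$ is at least as large on the second as on the first. Consequently,

$$\sum_{j\in S\setminus\widehat S}|\Omega_{ij}|\le\sum_{j\in S\triangle\widehat S}|D_{ij}|+\sum_{j\in\widehat S\setminus S}|\Omega_{ij}|.$$

It follows that

$$|(u_k-\Omega\mathbf 1)_i|\le\sum_{j\in\widehat S}|D_{ij}|+\sum_{j\notin\widehat S}|\Omega_{ij}|\le3\sqrt k\,\|D_i\|_2+a_{ik}.$$

Thus $\|u_k-\Omega\mathbf 1\|_2\le3\sqrt k\,\|D\|_F+\sqrt{T_k}\le r_k$. ∎

Let $k_*$ be the smallest $k$ with $T_k\le k\rho_k$. It exists because $T_p=0$. Since $T_k$ is nonincreasing and $k\rho_k$ is increasing, Lemma 2 applies to every $k\ge k_*$. Hence $\widehat k\le k_*$ and

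$$\|u_{\widehat k}-\Omega\mathbf 1\|_2\le3r_{k_*}.$$

For $k\ge k_*$ we have $k\rho_k\ge k_*\rho_{k_*}$. For $k<k_*$, because $\rho_k/k$ is nonincreasing,

$$T_k\ge T_{k_*-1}>(k_*-1)\rho_{k_*-1}\ge k_*\rho_{k_*}/4 .$$

Therefore $k_*\rho_{k_*}\le4\min_k(k\rho_k+T_k)$.

By Assumption A, $\Omega\mathbf 1\in\mathcal K$. The projection thus cannot increase the error, and it also keeps the error below $2\sqrt p/\delta$. With $e=\widehat u-\Omega\mathbf 1$, we conclude that on $\mathcal E$

$$\|e\|_2^2\le C(\delta)\,p\,\Phi. \tag{A.2}$$

Finally, let $\alpha=\mathbf 1^\top\Omega\mathbf 1\le p/\delta$. Since $\widehat u^\top\Sigma\widehat u=\alpha+2\mathbf 1^\top e+e^\top\Sigma e$ and $\mathbf 1^\top\widehat u=\alpha+\mathbf 1^\top e$,

$$L(\widehat w)=\frac{\alpha\,e^\top\Sigma e-(\mathbf 1^\top e)^2}{(\mathbf 1^\top\widehat u)^2}\le\frac{\|e\|_2^2}{\delta^4p}.$$

Together with (A.2), this proves the theorem. ∎

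### A.2 Proof of Theorem 2

It suffices to bound $\Phi$.

(i) Put $\vartheta=\sqrt{\bar h\log p}$. If $\vartheta>1$, the claim follows from $\Phi\le1$. Otherwise take $k=\min\{p,\lceil s\vartheta^{-q}\rceil\}\le2s\vartheta^{-q}$.

At most $s\vartheta^{-q}$ entries in a row exceed $\vartheta$ in absolute value, so $a_{ik}\le s\vartheta^{1-q}$. Since $k\eta^2\log p\ge1$, we also have $\rho_k\le\eta^2kp\vartheta^2$. Hence

$$\Phi\le(4\eta^2+1)s^2\vartheta^{2-2q}.$$

(ii) Take $k=\min\{p,\lfloor s\rfloor\}$. Then $T_k=0$ and $k\rho_k\le\eta^2p\Psi$. ∎

### A.3 Proof of Theorem 3

In this subsection $C$ denotes absolute constants. We put the experiment in a standard form, construct two priors, prove a testing bound for both, and then choose their parameters.

**A standard form.** The union of all observation times defines $d$ consecutive intervals, starting at time zero. The increments of $X$ over them, divided by the square roots of the interval lengths, are independent $N(0,\Sigma)$ vectors.

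The latent prices of asset $j$ are obtained from its $d$ normalized increments through an $n_j\times d$ matrix $A_j$. The matrix $K_j=A_jA_j^\top=(t^j_\ell\wedge t^j_{\ell'})$ is positive definite. Multiply the observations of asset $j$ by $(K_j+\tau_j^2I)^{-1/2}$, and put

$$P_j=(K_j+\tau_j^2I)^{-1/2}A_j,\qquad Q_j=P_j^\top P_j,\qquad P=\operatorname{diag}(P_j).$$

Then $0\preceq Q_j\preceq I$, with $Q_j=0$ if $n_j=0$. The transformed data are centered Gaussian with covariance

$$V(\Sigma)=I+P\big((\Sigma-I)\otimes I_d\big)P^\top .$$

**Lemma 3.** *For every set of observation times, $\operatorname{tr}Q_j\le4/h_j$.*

*Proof.* Drop the index $j$ and assume $n\ge1$. We have $\operatorname{tr}Q=\operatorname{tr}K(K+\tau^2I)^{-1}\le n$. It remains to show that $\operatorname{tr}Q\le3\sqrt n/\tau$ when $\tau>0$.

If $\tau>\sqrt n$, use $\operatorname{tr}Q\le\operatorname{tr}K/\tau^2\le n/\tau^2$. Otherwise let $l=\lceil\sqrt n/\tau\rceil$, and condition a Brownian motion on its values at $1/l,2/l,\dots,1$. This splits $K$ into two positive semidefinite matrices, one of rank at most $l$ and one of trace at most $n/l$. The eigenvalues of $K$ beyond the largest $l$ thus sum to at most $n/l$. Hence

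$$\operatorname{tr}Q\le l+\frac n{l\tau^2}\le\frac{3\sqrt n}\tau.\qquad∎$$

**Two priors.** Let $c_0\in(0,1/25]$ be a constant depending only on $\gamma$, chosen in Lemma 4. Fix an integer $k\ge1$. Each asset $i$ in a set $\mathcal I$ receives a fixed amplitude $\nu_i>0$, a random support $S_i$ of size $k$, and a sign $\zeta_i$. The signs are independent, uniform and independent of the supports. Put $\beta_i=\zeta_i\nu_i\mathbf 1_{S_i}$, and let $e_i$ be the $i$th coordinate vector.

*Bipartite prior.* Take pairwise disjoint sets $\mathcal I_a,\mathcal J_a$ with $|\mathcal I_a|=|\mathcal J_a|$, and let $\mathcal I=\bigcup_a\mathcal I_a$. The amplitude has a common value $\nu_{(a)}$ on $\mathcal I_a$. We require

$$k\nu_{(a)}\le c_0,\qquad \nu_{(a)}^2\max_{j\in\mathcal I_a\cup\mathcal J_a}\operatorname{tr}Q_j\le c_0\log p,\qquad k^2\le p^{-\gamma/2}|\mathcal J_a|. \tag{A.3}$$

The supports are uniform over all families with $S_i\subset\mathcal J_a$ for $i\in\mathcal I_a$ in which each asset lies in at most $2k$ supports. Cyclic shifts show that such families exist. Set

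$$\Omega=I-\sum_{i\in\mathcal I}(e_i\beta_i^\top+\beta_ie_i^\top).$$

Each row has at most $2k$ nonzero off-diagonal entries, and $\|\Omega-I\|_{L_1}\le2c_0$.

*Star prior.* Take a set $\mathcal J$ disjoint from $\mathcal I$. We require

$$k\nu_i^2\le c_0,\qquad \nu_i^2\operatorname{tr}Q_i\le c_0\log p,\qquad k^2\le p^{-\gamma/2}|\mathcal J|,\qquad k|\mathcal I|\le|\mathcal J|/2. \tag{A.4}$$

The supports are uniform over families of pairwise disjoint subsets of $\mathcal J$. Set

$$\Sigma=I+\sum_{i\in\mathcal I}(e_i\beta_i^\top+\beta_ie_i^\top).$$

This matrix is block diagonal with blocks of size at most $k+1$, so $\Omega\in\mathcal U(0,k+1)$. No condition is placed on the liquidity of the assets in $\mathcal J$.

Under both priors the eigenvalues of $\Sigma$ lie in $[4/5,5/4]$. We also require that the set $\mathcal O$ of assets outside all the chosen sets has at least $p/4$ elements.

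**Lemma 4.** *One can choose $c_0$ and $p_0$, depending only on $\gamma$, so that the following holds for either prior, all $p\ge p_0$ and all $i\in\mathcal I$. Given the other signs and supports, the laws of the data under $\zeta_i=1$ and $\zeta_i=-1$ are within total variation distance $1/2$.*

*Proof.* Write $\nu=\nu_i$. Given the other supports, $S_i$ is uniform over the $k$-subsets of the set $\mathcal J^\circ$ of assets still available to it. By counting, $\mathcal J^\circ$ contains at least half of the relevant set $\mathcal J_a$ or $\mathcal J$. Thus

$$k^2/|\mathcal J^\circ|\le2p^{-\gamma/2}. \tag{A.5}$$

*Step 1: a determinant formula.* Let $\Sigma_0$ be the covariance matrix obtained by setting $\beta_i=0$. Under $\Sigma_0$, asset $i$ has unit variance and is uncorrelated with the others.

For $\beta=\zeta\nu\mathbf 1_S$, put $z=\Sigma_0\beta$ and $U=(e_i,z)$. Note that $z_i=0$. The covariance matrix with $\beta_i=\beta$ is $\Sigma_\beta=\Sigma_0+UBU^\top$, where

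$$B=\begin{pmatrix}v-1&v\\v&v\end{pmatrix}\ \text{(bipartite)},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{(star)},$$

and $v=(1-\beta^\top\Sigma_0\beta)^{-1}$. The first case is block inversion. The number $v$ does not depend on $\zeta$, and $0\le v-1\le Ck\nu^2$.

Let $f_0$ and $f_\beta$ be the data densities under $\Sigma_0$ and $\Sigma_\beta$. A tilde marks quantities built from a second pair $(\tilde\zeta,\tilde S)$. Put $V_0=V(\Sigma_0)$ and

$$\Gamma=P^\top V_0^{-1}P,\qquad H=(z^\top\otimes I_d)\,\Gamma\,(\tilde z\otimes I_d).$$

Since $\Sigma_\beta\prec2\Sigma_0$, we have $V(\Sigma_\beta)\prec2V_0$. The Gaussian integral $\int f_\beta f_{\tilde\beta}/f_0$ is therefore finite, and equals

$$\det\Big(I-V_0^{-1}\big(V(\Sigma_\beta)-V_0\big)V_0^{-1}\big(V(\Sigma_{\tilde\beta})-V_0\big)\Big)^{-1/2}.$$

The $d\times d$ blocks of $\Gamma$ satisfy $\Gamma_{ii}=Q_i$ and $\Gamma_{ij}=0$ for $j\ne i$. Cyclically permuting factors in the determinant gives

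$$\int\frac{f_\beta f_{\tilde\beta}}{f_0}=\det\big(I-F(H)\big)^{-1/2},\qquad F(H)=(B\otimes I_d)\begin{pmatrix}Q_i&0\\0&H\end{pmatrix}(\tilde B\otimes I_d)\begin{pmatrix}Q_i&0\\0&H^\top\end{pmatrix}.$$

*Step 2: bounding the determinant.* We claim that

$$\int\frac{f_\beta f_{\tilde\beta}}{f_0}=\kappa e^{\theta},\qquad 1\le\kappa\le p^{Cc_0},\qquad|\theta|\le Cc_0(\log p)\,\mathbf 1_S^\top\Lambda\mathbf 1_{\tilde S}. \tag{A.6}$$

Here $\kappa=\det(I-F(0))^{-1/2}$ does not depend on the signs. The matrix $\Lambda$ is symmetric and entrywise nonnegative, has row sums at most 3, and depends only on $\Sigma_0$.

We use the following fact, obtained by differentiating along the segment between two matrices. If $\|F_1\|_2,\|F_2\|_2\le1/2$, then

$$|\log\det(I-F_1)-\log\det(I-F_2)|\le2\|F_1-F_2\|_*. \tag{A.7}$$

For the star prior, each asset in $\mathcal J^\circ$ has unit variance and is uncorrelated with all others under $\Sigma_0$. Hence

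$$H=\zeta\tilde\zeta\nu^2\sum_{j\in S\cap\tilde S}Q_j,\qquad F(H)=\operatorname{diag}(HQ_i,\,Q_iH^\top).$$

By (A.4), $\|F(H)\|_2\le c_0$ and $\|F(H)\|_*\le2\nu^2|S\cap\tilde S|\operatorname{tr}Q_i$. Now (A.7) gives (A.6) with $\kappa=1$ and $\Lambda=I$.

For the bipartite prior, let $i\in\mathcal I_a$, and let $N_a$ be the maximum of the traces in (A.3). We have

$$F(0)=\begin{pmatrix}(v-1)(\tilde v-1)Q_i^2&0\\v(\tilde v-1)Q_i^2&0\end{pmatrix},$$

so $0\le\log\kappa\le Ck^2\nu^4N_a\le Cc_0\log p$.

Also $\|H\|_2\le\|\Gamma\|_2\|z\|_2\|\tilde z\|_2\le Ck\nu^2$. For small $c_0$, both $F(0)$ and $F(H)$ therefore have spectral norm at most $1/2$, and $\|F(H)-F(0)\|_*\le C\|H\|_*$.

To bound $\|H\|_*$, put $E_0=\Sigma_0-I$ and $Q=\operatorname{diag}(Q_j)$. Since $\|E_0\|_{L_1}\le1/4$,

$$\Gamma=\sum_{r\ge0}(-1)^rQ\big((E_0\otimes I_d)Q\big)^r .$$

Block $(j,j')$ of the $r$th term is a sum over paths of length $r$ from $j$ to $j'$. Each path contributes a product of entries of $E_0$ times a matrix $Q_jQ_{j_1}\cdots Q_{j'}$, whose trace norm is at most $\operatorname{tr}Q_j$. Thus

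$$\|\Gamma_{jj'}\|_*\le(\operatorname{tr}Q_j)\,\big[(I-|E_0|)^{-1}\big]_{jj'}.$$

The vector $z$ is supported in $\mathcal I_a\cup\mathcal J_a$, and $|z|\le\nu|\Sigma_0|\mathbf 1_S$ entrywise. It follows that

$$\|H\|_*\le N_a\nu^2\,\mathbf 1_S^\top\Lambda\mathbf 1_{\tilde S},\qquad \Lambda=|\Sigma_0|(I-|E_0|)^{-1}|\Sigma_0|.$$

The row sums of $\Lambda$ are at most $(5/4)^2(4/3)<3$. So (A.6) follows from (A.3) and (A.7).

*Step 3: averaging over supports.* Let $f_\pm$ be the average of $f_{\pm\nu\mathbf 1_S}$ over $S$. Let $S,\tilde S$ be independent uniform $k$-subsets of $\mathcal J^\circ$. Since $\sum_{\zeta,\tilde\zeta}\zeta\tilde\zeta\kappa=0$, (A.6) gives, with $y=Cc_0\log p$,

$$\int\frac{(f_+-f_-)^2}{f_0}=E\sum_{\zeta,\tilde\zeta}\zeta\tilde\zeta\,\kappa(e^\theta-1)\le4p^{Cc_0}\Big(E\exp\big(y\,\mathbf 1_S^\top\Lambda\mathbf 1_{\tilde S}\big)-1\Big).$$

A nonnegative square matrix with row and column sums at most one is entrywise dominated by a convex combination of permutation matrices (Marshall, Olkin and Arnold, 2011, Chapter 2). Apply this to $\Lambda/3$ restricted to $\mathcal J^\circ$. The law of $\tilde S$ is permutation invariant, so Jensen's inequality gives

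$$E\exp\big(y\,\mathbf 1_S^\top\Lambda\mathbf 1_{\tilde S}\big)\le E\,e^{3y|S\cap\tilde S|}\le\Big(1+\frac{ke^{3y}}{|\mathcal J^\circ|}\Big)^k.$$

The last step expands over subsets $S'\subset S$ and uses $P(S'\subset\tilde S)\le(k/|\mathcal J^\circ|)^{|S'|}$. By (A.5),

$$\int\frac{(f_+-f_-)^2}{f_0}\le4p^{Cc_0}\Big(\exp\big(2p^{Cc_0-\gamma/2}\big)-1\Big).$$

If $Cc_0\le\gamma/8$ and $p$ is large, this is at most one. The Cauchy–Schwarz inequality then gives $\frac12\int|f_+-f_-|\le\frac12$. ∎

**Lemma 5.** *For either prior, $p\ge p_0$ and any rule $\widetilde w$, some $\Sigma$ in the support of the prior satisfies*

$$P_\Sigma\Big(L(\widetilde w)\ge\frac1{1280\,p}\sum_{i\in\mathcal I}k^2\nu_i^2\Big)\ge\frac17 .$$

*Proof.* Let $u=\Omega\mathbf 1$ and $\alpha=\mathbf 1^\top u\le2p$. Then $u_j=1$ for $j\in\mathcal O$. For $i\in\mathcal I$,

$$u_i-1=-\zeta_ik\nu_i\ \text{(bipartite)},\qquad u_i-1=-\frac{k\nu_i(\zeta_i-\nu_i)}{1-k\nu_i^2}\ \text{(star)}.$$

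In both cases $u_i-1$ has sign $-\zeta_i$ and absolute value at least $x_i=k\nu_i/2$.

Let $\widetilde w_{\mathcal O}$ be the average weight on $\mathcal O$, and estimate $\zeta_i$ by $\widehat\zeta_i=-\operatorname{sign}(\widetilde w_i-\widetilde w_{\mathcal O})$, breaking ties arbitrarily. Put $r=\alpha\widetilde w-u$, with average $r_{\mathcal O}$ on $\mathcal O$. Since

$$\alpha(\widetilde w_i-\widetilde w_{\mathcal O})=u_i-1+r_i-r_{\mathcal O},$$

a wrong sign implies $|r_i-r_{\mathcal O}|\ge x_i$. Using $|\mathcal O|\ge p/4$ and then (1.2),

$$\Xi:=\sum_{i\in\mathcal I}x_i^2\,1\{\widehat\zeta_i\ne\zeta_i\}\le2\|r\|_2^2+2p\,r_{\mathcal O}^2\le10\|r\|_2^2\le40\,p\,L(\widetilde w).$$

By Lemma 4, each sign is wrong with probability at least $1/4$ under the joint law of the parameter and the data. Hence $E\Xi\ge\frac14\sum x_i^2$. Since $\Xi\le\sum x_i^2$, we obtain $P(\Xi\ge\frac18\sum x_i^2)\ge1/7$. Some parameter in the support attains at least this probability. ∎

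We now choose the parameters. Put $c_1=c_0/8$, and increase $p_0$ as needed.

*Proof of part (i).* Use the bipartite prior with one pair of sets of size $\lfloor p/4\rfloor$, chosen among the assets with $h_i\ge h$. Set

$$\vartheta=\min\{1,\sqrt{h\log p}\},\qquad k=\Big\lfloor\min\Big\{\frac{s-1}{2\vartheta^q},\ p^{(1-\gamma)/2}\Big\}\Big\rfloor,\qquad\nu=c_1\min\{\vartheta,1/k\}.$$

Then $k\ge1$, and (A.3) holds by Lemma 3. Each row satisfies $\sum_j|\Omega_{ij}|^q\le1+2k\vartheta^q\le s$, and $\|\Omega\|_{L_1}\le2$. Finally,

$$k^2\nu^2=c_1^2\min\{1,k^2\vartheta^2\}\ge\frac{c_1^2}{36}\min\big\{1,\ s^2\vartheta^{2-2q},\ p^{1-\gamma}\vartheta^2\big\}.$$

Lemma 5 gives the claim.

*Proof of part (ii).* Let $g_i=\min\{s,s^2h_i\log p\}$, and order the assets so that $g_1\ge\dots\ge g_p$. Put

$$k=\lfloor(s-1)/2\rfloor\ge s/5,\qquad m=\lfloor p/(4s)\rfloor\ge p/(8s).$$

With this $k$, both priors are supported in $\mathcal U(0,s)$. Since $s^3\le p^{1-\gamma}$, we have $k^2\le p^{-\gamma/2}m/8$ for large $p$.

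First use the star prior with $\mathcal I=\{1,\dots,m\}$, any $\lfloor p/2\rfloor$ other assets as $\mathcal J$, and $\nu_i=c_1\sqrt{g_i}/s$. Conditions (A.4) hold by Lemma 3, and $|\mathcal O|\ge p/4$. Lemma 5 gives a lower bound of order

$$\Psi_1=\frac1p\sum_{i\le m}g_i .$$

Next, for integers $a\ge0$, let $\mathcal C_a=\{i:2^{-a-1}<g_i\le2^{-a}\}$. Call $\mathcal C_a$ large if $|\mathcal C_a|\ge m$. In each large class, choose disjoint sets $\mathcal I_a,\mathcal J_a$ of size $\lfloor|\mathcal C_a|/4\rfloor\ge|\mathcal C_a|/8$, and put $\nu_{(a)}=c_12^{-a/2}/s$.

For $j\in\mathcal C_a$, Lemma 3 gives $\operatorname{tr}Q_j\le2^{a+3}s^2\log p$. So (A.3) holds, and $|\mathcal O|\ge p/2$. Lemma 5 for the bipartite prior gives a lower bound of order

$$\Psi_2=\frac1p\sum_{a:\ \mathcal C_a\text{ large}}\ \sum_{i\in\mathcal C_a}g_i .$$

It remains to account for the indices $i>m$ that lie in no large class. By hypothesis, at most $p/s\le8m$ of them have $g_i>1$, and each of these satisfies $g_i\le g_m$.

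The others lie in classes with fewer than $m$ members. Any class containing an index $i>m$ has $2^{-a}<2g_m$. Summing the geometric series, these indices contribute at most $4mg_m$ to $\sum_ig_i$.

The remaining indices therefore contribute at most $12mg_m\le12p\Psi_1$ in total, so

$$\Psi\le13\Psi_1+\Psi_2 .$$

At least one of $\Psi_1$ and $\Psi_2$ is at least $\Psi/14$, and the corresponding prior proves the claim. ∎

### A.4 Proof of Theorem 4

With $e=\widehat u-\Omega\mathbf 1$ and $\mathbf 1^\top\widehat u\ge\delta p$,

$$\Big|\frac{\widehat R}{R_{\min}}-1\Big|=\frac{|\mathbf 1^\top e|}{\mathbf 1^\top\widehat u}\le\frac{\|e\|_2}{\delta\sqrt p}.$$

The first claim follows from (A.2). The second follows from the bound on $\Phi$ in Section A.2. ∎
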